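# Optimal Regularity of Monotone Extensions of Variational Inequality Operators from Convex Bodies in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxed projection methods evaluate the operator of a variational inequality at infeasible points, and so they assume that it is monotone and Lipschitz continuous on the whole Banach space $E$. We ask how much of this can be recovered when the operator is given only on the feasible set $C$, which we take to be a convex body. If $E$ is a UMD space, we prove that all monotone 1-Lipschitz operators on $C$ have monotone extensions that are $\alpha$-Hölder on bounded sets, with constants independent of the operator, if and only if $C$ is uniformly convex of power $1/\alpha$ and $E$ has Rademacher type $1+\alpha$. For the unit ball of an infinite-dimensional $L^p$ space, $1<p<\infty$, the best exponent is $\min\{p-1,1/2,1/p\}$. If $E$ has an equivalent $3/2$-uniformly smooth norm, then the best modulus of continuity for every uniformly convex body is the inverse of its modulus of convexity. This rule fails in infinite-dimensional $L^p$ for $1<p<3/2$. We apply the results to operators given on a neighbourhood of $C$ and to constrained convex minimization.

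**Keywords:** monotone operator; extension; relaxed projection; variational inequality; uniformly convex set; Rademacher type

**MSC:** 47H05; 47J20; 46B20; 54C20

## 1. Introduction

Throughout, $E$ is a real Banach space of dimension at least two, $E^*$ is its dual, and $C\subset E$ is a *convex body*, that is, a bounded closed convex set with nonempty interior. The variational inequality for $A:C\to E^*$ asks for $x^*\in C$ with
$$\langle x-x^*,Ax^*\rangle\ge0\quad\forall x\in C.$$
Only the values of $A$ on $C$ enter this problem.

Projections onto $C$ can be expensive, and Fukushima [1] and Censor et al. [2] replaced some or all of them by projections onto half-spaces. Khan, Alakoya and Mewomo [3] proposed methods of this kind in 2-uniformly convex, uniformly smooth spaces. The theorem of Liu [4], as quoted in [3], requires monotonicity and Lipschitz continuity on $C$. The iterates in [3] may all be infeasible, and Condition (B2) of that paper requires more:

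**(G)** $A$ is defined, monotone and Lipschitz continuous on all of $E$.

This raises the following question. *If $A$ is monotone and Lipschitz on $C$, how regular can a monotone extension to $E$ be, and does the answer depend on the Banach space?*

The classical extension theorems [5,6] do not preserve monotonicity and Lipschitz continuity together, although inverse-strongly-monotone operators do extend in Hilbert spaces [7]. Ryu et al. [8] found three-point data in the plane that are monotone and Lipschitz but have no such extension. Drori [9] found an $L$-smooth convex function on a half-plane with no convex extension having the same $L$. For gradients, Azagra et al. [10] and Deck and Mudarra [11] gave criteria for convex $C^{1,\alpha}$ extension in superreflexive spaces. De Bernardi and Veselý [12,13] related the extension of quasiconvex functions to the rotundity of their domain. None of these works determines the regularity attainable for monotone operators on a convex body.

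We find two obstructions. Flat chords of $C$ force an extension to vary quickly near $C$. Poor Rademacher type of $E$ forces it to vary quickly however round $C$ is. In UMD spaces, which include the $L^p$, Sobolev and Schatten spaces for $1<p<\infty$, these are the only obstructions on the Hölder scale (Theorem 3).

The main difficulty is the construction. The usual way to make $A\circ P_C$ monotone, as for normal maps [14], relies on a strongly monotone term, such as the gradient of a strongly convex function. There is no continuous strongly convex function on a ball of an infinite-dimensional $L^p$ with $p>2$. We instead use the homogenization of Andersen and Ye [15] to reduce the loss of monotonicity to one scalar function, and cancel it with a saddle function. The inf-convolution step is in the spirit of [16], and the type obstruction is related to the theory of smooth bump functions [17]. We use no convergence theorem from [3].

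## 2. Preliminaries

Let $B_D$ be the closed ball of radius $D$ about $0$. After translating $C$ and rescaling the norm, we assume
$$B_1\subset C\subset B_R.$$
The letter $K$ denotes constants that may depend on the norm, the body and the modulus. A subscript $D$ indicates further dependence on $D$. Given two points $z_1,z_2$, we write $\Delta F=F(z_1)-F(z_2)$.

**Definition 1.** A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$, vanishing only at $0$, such that $\omega(t)/t$ is nonincreasing.

Every modulus satisfies, for $t>0$,
$$\omega(at)\le\max\{1,a\}\,\omega(t),\qquad |\omega(t')-\omega(t)|\le\frac{\omega(t)}{t}|t'-t|,\qquad \min\{t,D\}\le K_D\,\omega(t).\tag{1}$$

**Definition 2.** The *depth* of $x\in C$ is $\operatorname{dep}x=\operatorname{dist}(x,E\setminus C)$. The inverse of the modulus of convexity of $C$ is
$$r_C(t)=\sup\{\|k\|:\ x_0\pm k\in C,\ \operatorname{dep}x_0\le t\}.$$
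The body is *uniformly convex* if $r_C(t)\to0$ as $t\to0$. It is *uniformly convex of power $q$* if $r_C(t)\le Kt^{1/q}$.

**Definition 3.** The body $C$ has the *$\omega$-extension property* if there are constants $K_D$ such that every monotone 1-Lipschitz $A:C\to E^*$ has a monotone extension $\tilde A:E\to E^*$ with
$$\|\tilde Az-\tilde Az'\|\le K_D\,\omega(\|z-z'\|)\quad\forall D>0,\ \forall z,z'\in B_D.$$

By (1), this property and the condition $r_C\le K\omega$ are both invariant under equivalent renorming.

For $\xi\in E^*$ with $\|\xi\|=1$, put $u_\xi(x)=\sup_{y\in C}\langle y,\xi\rangle-\langle x,\xi\rangle$. The separation theorem gives
$$\operatorname{dep}x=\inf_{\|\xi\|=1}u_\xi(x)\quad\forall x\in C.\tag{2}$$

Let $1<s\le2$. The norm is *$s$-uniformly smooth* if its modulus of smoothness is at most $K\tau^s$. Then $E$ is reflexive, and the derivative $j(w)$ of the norm at $w\ne0$ satisfies
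$$\|w+h\|\le\|w\|+\langle h,j(w)\rangle+K\|w\|^{1-s}\|h\|^s.\tag{3}$$
The space has *type $s$* if $\mathbb E\|\sum\varepsilon_iv_i\|\le K(\sum\|v_i\|^s)^{1/s}$ for all finite families $(v_i)$, where the $\varepsilon_i$ are independent random signs.

**Lemma 1.**

1. ([18,19]) A UMD space has an equivalent uniformly convex norm. If it has type $s$, it also has an equivalent $s$-uniformly smooth norm.
2. ([19,20]) For $1<p<\infty$, an infinite-dimensional $L^p$ is UMD and $\min\{p,2\}$-uniformly smooth, and has no type greater than $\min\{p,2\}$. Its unit ball satisfies $r_{B_1}(t)\asymp t^{1/\max\{p,2\}}$ for $t\le1$.
3. ([20,21]) A 2-uniformly convex space of type 2 is isomorphic to a Hilbert space.

**Lemma 2.** ([22]) Let $H(z,t)$ be convex in $z$ and concave in the real variable $t$. If $P_i$ is a subgradient in $z$ and $Q_i$ is a supergradient in $t$ at $(z_i,t_i)$, $i=1,2$, then $\langle\Delta z,\Delta P\rangle\ge\Delta t\,\Delta Q$.

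**Lemma 3.** Let $f$ be continuous and convex on $E$. Suppose that $f(z+h)\le f(z)+\langle h,P\rangle+M\|h\|^s$ for $\|h\|\le t$. Then $\nabla f(z)=P$, and
$$\|P'-P\|\le2^sM\|z'-z\|^{s-1}$$
whenever $P'\in\partial f(z')$ and $\|z'-z\|\le t/2$.

**Proof.** Every subgradient at $z$ must equal $P$, which gives the first claim. If $\|h\|=\|z'-z\|$, then $\langle h,P'\rangle\le f(z'+h)-f(z')\le\langle h,P\rangle+M(2\|h\|)^s$. ∎

The identity behind the next lemma is the homogenization of [15].

**Lemma 4.** Let $A$ be monotone on a convex set $U\subset B_R$. Let $\lambda:E\to[1,\infty)$ be convex and $\Lambda$-Lipschitz, with $\pi z:=z/\lambda(z)\in U$ for all $z$. Put
$$\beta(x)=\langle x,Ax\rangle,\qquad Tz=\lambda(z)A\pi z,\qquad b(z)=\lambda(z)\beta(\pi z).$$
Then
$$\langle\Delta z,\Delta T\rangle\ge\Delta\lambda\,\Delta b,\qquad\lambda(z_2)\|\Delta\pi\|\le(1+R\Lambda)\|\Delta z\|.\tag{4}$$
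If $A$ is Lipschitz, then $T$ and $b$ are Lipschitz on $E$. If $\lambda$ is differentiable at $z_1,z_2$ and $m(z_1),m(z_2)\ge0$, then
$$\langle\Delta z,\Delta(m\nabla\lambda)\rangle\ge\Delta\lambda\,\Delta m.\tag{5}$$

**Proof.** Write $x_i=\pi z_i$ and $\lambda_i=\lambda(z_i)$. Expanding gives
$$\langle\Delta z,\Delta T\rangle=\lambda_1\lambda_2\langle x_1-x_2,Ax_1-Ax_2\rangle+\Delta\lambda\,\Delta b,\qquad\lambda_2(x_1-x_2)=\Delta z-\Delta\lambda\,x_1.$$
This proves (4). The Lipschitz claim follows from $\Delta T=\Delta\lambda\,Ax_1+\lambda_2(Ax_1-Ax_2)$ and the same formula for $b$. Finally, (5) follows from $\langle\Delta z,\nabla\lambda(z_1)\rangle\ge\Delta\lambda\ge\langle\Delta z,\nabla\lambda(z_2)\rangle$. ∎

For unit balls, the following estimate is due to Figiel [23].

**Lemma 5.** For $0<h\le t$ we have $r_C(t)\sqrt{h/t}\le Kr_C(h)$.

**Proof.** Let $x_0\pm k\in C$ and $r=\|k\|>0$. Choose a unit functional $\zeta$ with $\langle k,\zeta\rangle=r$ and a unit vector $e\in\ker\zeta$. The function
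$$f(\tau)=\max\{\sigma:x_0+\tau k+\sigma e\in C\}$$
is concave and nonnegative on $[-1,1]$. Suppose that $f(0)\le a$ and $h\le a$, and let $N=\lceil\sqrt{a/h}\rceil$. The numbers $D_i=2f(\frac iN)-f(\frac{i-1}N)-f(\frac{i+1}N)$ satisfy
$$\sum_{|i|<N}(N-|i|)D_i=2f(0)-f(1)-f(-1)\le2a.$$
The weights sum to $N^2$, so some $D_i\le2h$. The points $x_0+\tau k+f(\tau)e$ with $\tau=(i\pm1)/N$ are at least $2r/N$ apart, as we see by applying $\zeta$. Their midpoint has depth at most $D_i/2$. Hence
$$r_C(h)\ge\tfrac r2\sqrt{h/a}.\tag{6}$$

Since $r_C$ is constant on $[R,\infty)$, we may assume $h\le R$. Taking $x_0=0$, $r=1$ and $a=R$ gives $r_C(h)\ge\frac12\sqrt{h/R}$.

Now let $\operatorname{dep}x_0\le t$. If $r\le8t$, then $r\sqrt{h/t}\le\sqrt{8Rh}\le Kr_C(h)$. Otherwise, use (2) to choose $\xi$ with $u_\xi(x_0)\le2t$, so that $|\langle k,\xi\rangle|\le2t$. Choose $e_0\in B_2$ with $\langle e_0,\xi\rangle=1$, and let $e$ be the normalization of $e_0-\langle e_0,\zeta\rangle k/r$. Then $e\in\ker\zeta$ and $\langle e,\xi\rangle\ge1/8$, so (6) applies with $a=16t$. ∎

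## 3. Main Results

We construct the extension under the following conditions.

**Condition A:**

- (A1) The norm of $E$ is $s$-uniformly smooth, where $1<s\le2$.
- (A2) $\omega$ is a modulus and $\omega(t)/t^{s-1}$ is nonincreasing.
- (A3) $r_C\le\kappa\omega$ for some $\kappa>0$.

**Condition B:** $A:C\to E^*$ is monotone and 1-Lipschitz, and $A0=0$.

No constant in Lemmas 6–8 depends on $A$.

**Algorithm 1** (construction of $\tilde Az$).

**Step 0.** Put $d(z)=\operatorname{dist}(z,C)$ and $\lambda=1+d$, and define $\beta,T,b$ as in Lemma 4. Let $\hat\beta$ be the infimum of the continuous affine majorants of $\beta$ on $C$. Put $\psi(t)=\int_0^t\omega$ and $\Psi(w)=\psi(\|w\|)$.

**Step 1.** If $z\in C$, set $\tilde Az=Az$. Otherwise, go to Step 2.

**Step 2.** For $\tau>0$, choose a minimizer $y=y(z,\tau)$ in
$$\Phi(z,\tau)=\min_{y\in C}\{\Psi(z-y)-\tau\hat\beta(y)\},$$
and set $\gamma(z,\tau)=\hat\beta(y)$ and $P(z,\tau)=\omega(\|z-y\|)\,j(z-y)$.

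**Step 3.** For $t>0$, compute
$$\bar\gamma(z,t)=\frac1t\int_t^{2t}\gamma(z,\tau)\,d\tau,\qquad\bar P(z,t)=\int_t^{2t}P(z,\tau)\,\frac{d\tau}\tau.$$

**Step 4.** Set $m(z)=\bar\gamma(z,d(z))-b(z)+5R^2d(z)$ and
$$\tilde Az=Tz+\bar P(z,d(z))+m(z)\nabla d(z).$$

**Remark 1.** Since $B_1\subset C$, we have $z/\lambda(z)\in C$. On $C$, $|\beta|\le R^2$ and $\beta$ is $2R$-Lipschitz. By (4), $T$ is $3R$-Lipschitz and $b$ is $5R^2$-Lipschitz. They agree on $C$ with $A$ and $\beta$, respectively.

The minimum in Step 2 exists by weak compactness. The function $\Phi$ is continuous, convex in $z\in E$ and concave in $\tau$, with supergradient $-\gamma$ in $\tau$. Lemma 6 shows that $P=\nabla_z\Phi$ off $C$. Thus $P$ is weakly measurable in $\tau$, and $\bar P$ is understood as a weak integral.

**Lemma 6.** Let $z\notin C$, $d=d(z)$ and $\tau>0$, and let $x\in C$ be a nearest point to $z$. Then
$$0\le\gamma(z,\tau)-\beta(x)\le K\omega(d+\tau),\qquad\|P(z,\tau)\|\le K\omega(d+\tau).\tag{7}$$
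Moreover, $P(z,\tau)=\nabla_z\Phi(z,\tau)$ and $\|\nabla d(z)\|=1$. If $h=\|z'-z\|\le d/2$, then
$$\|\nabla d(z')-\nabla d(z)\|\le K(h/d)^{s-1},\qquad\|P(z',\tau)-P(z,\tau)\|\le K\omega(d)(h/d)^{s-1}.\tag{8}$$

**Proof.** We first claim that
$$0\le\hat\beta(y)-\beta(y)\le8R\kappa\,\omega(\operatorname{dep}y)\quad\forall y\in C.\tag{9}$$
Let $t>\operatorname{dep}y$, and choose $u=u_\xi$ with $u(y)\le t$. For $y'\in C$, the midpoint of $y$ and $y'$ has depth at most $(u(y)+u(y'))/2$. By (A3) and (1),
$$\beta(y')\le\beta(y)+2R\|y'-y\|\le\beta(y)+4R\kappa\,\omega(t)\Big(1+\frac{u(y)+u(y')}{2t}\Big).$$
The right side is affine in $y'$. Evaluating it at $y$ and letting $t\downarrow\operatorname{dep}y$ proves (9).

Now let $y=y(z,\tau)$ and $a=\|z-y\|\ge d$. Comparing $y$ with $x$ in Step 2 gives
$$0\le\psi(a)-\psi(d)\le\tau(\hat\beta(y)-\hat\beta(x))\le\tau(\hat\beta(y)-\beta(x)).$$
We have $\operatorname{dep}y\le a$ and $\|y-x\|\le2\min\{a,R\}$. Therefore (9) and (1) yield $\hat\beta(y)-\beta(x)\le K\omega(a)$. Since $\psi(a)\ge a\omega(a)/2$ and $\psi(d)\le d\omega(a)$, it follows that $a\le2d+K\tau$. This proves (7).

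Put $w=z-y$. By (1), $\psi(a+\epsilon)\le\psi(a)+\omega(a)\epsilon+\omega(a)\epsilon^2/(2a)$ for $\epsilon\ge-a$. For $\|k\|\le d$, take $\epsilon=\|w+k\|-a$ and use (3):
$$\Phi(z+k,\tau)-\Phi(z,\tau)\le\Psi(w+k)-\Psi(w)\le\langle k,P(z,\tau)\rangle+K\omega(a)a^{1-s}\|k\|^s.$$
By (A2), $\omega(a)a^{1-s}\le\omega(d)d^{1-s}$. Likewise, $d(z+k)\le d+\langle k,j(z-x)\rangle+Kd^{1-s}\|k\|^s$. Lemma 3 gives the remaining claims. ∎

**Lemma 7.** For $z,z'\in B_D$ we have $\|\tilde Az-\tilde Az'\|\le K_D\,\omega(\|z-z'\|)$.

**Proof.** Since $T$ is Lipschitz, it suffices to treat $G=\tilde A-T$, which vanishes on $C$. For $z\in B_D\setminus C$ we have $|b(z)-\beta(x)|\le5R^2d(z)$. Together with (7), this gives
$$0\le m(z)\le K_D\,\omega(d(z)),\qquad\|Gz\|\le K_D\,\omega(d(z)).\tag{10}$$

Let $t=d(z)\ge t'=d(z')$ and $h=\|z-z'\|$. If $h\ge t/2$, the claim follows from (10) and (1). Suppose that $h<t/2$. Then $t/2<d\le t$ on the segment $[z,z']$, and $t-t'\le h$.

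By (8) and (7),
$$\|\bar P(z,t)-\bar P(z',t)\|\le K\omega(t)(h/t)^{s-1},$$
$$\|\bar P(z',t)-\bar P(z',t')\|\le K\omega(t)\log(t/t')\le K\omega(t)h/t.$$
Next,
$$\bar\gamma(z,t)=\frac{\Phi(z,t)-\Phi(z,2t)}t.\tag{11}$$
By (7), the gradient of (11) in $z$ has norm at most $K\omega(t)/t$ along the segment. Also by (7), $\gamma(z',\cdot)$ differs from a constant by at most $K\omega(t)$ on $[t/2,2t]$. Hence its average $\bar\gamma(z',\cdot)$ is $K\omega(t)/t$-Lipschitz on $[t/2,t]$. Thus
$$|m(z)-m(z')|\le K_D\,\omega(t)h/t.$$
Combining these estimates with (8) and (10), we obtain
$$\|Gz-Gz'\|\le K_D\,\omega(t)(h/t)^{s-1}\le K_D\,\omega(h),$$
where the last step uses (A2). ∎

**Lemma 8.** The operator $\tilde A$ is monotone.

**Proof.** The function
$$\bar\Phi(z,t)=\int_1^2\Phi(z,\sigma t)\,\frac{d\sigma}\sigma=\int_t^{2t}\Phi(z,\tau)\,\frac{d\tau}\tau$$
is convex in $z$ and concave in $t>0$. For $z\notin C$, $\bar P$ is a subgradient in $z$, and $\partial_t\bar\Phi=-\bar\gamma$ by (11).

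Let $z_1,z_2\notin C$, and evaluate $\bar P$ and $\bar\gamma$ at $(z_i,d(z_i))$. We have $m\ge0$ by (10). Adding (4), (5) and the inequality of Lemma 2 gives
$$\langle\Delta z,\Delta\tilde A\rangle\ge\Delta d\,(\Delta b+\Delta m-\Delta\bar\gamma)=5R^2(\Delta d)^2\ge0.$$

For any $z$ and $k$, the function $\sigma\mapsto\langle k,\tilde A(z+\sigma k)\rangle$ is continuous by Lemma 7. It is nondecreasing on the interval where $z+\sigma k\in C$ and on each complementary interval. Hence it is nondecreasing on $\mathbb R$. ∎

We now turn to the two obstructions. They hold in every Banach space.

**Lemma 9.** Let $\xi,\zeta$ be unit functionals and $u=u_\xi$. Suppose that $x_\pm=x_0\pm k\in C$, $\langle k,\zeta\rangle=\|k\|=r$, and $u(x_0)\le t$, where $0<t\le r/16$. Put $v(x)=\langle x-x_0,\zeta\rangle$ and
$$Ax=\max\{-u(x),\min\{v(x),u(x)\}\}\,\zeta+(|v(x)|-u(x))_+\,\xi.\tag{12}$$
Then $A$ is monotone and 3-Lipschitz on $C$. There is a point $z$ with $\|z-x_0\|\le8t$ at which every monotone extension satisfies $\|\tilde Az-\tilde Ax_0\|\ge r/4$.

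**Proof.** For $u\ge0$, the Huber function $H(v,u)=\frac12v^2-\frac12(|v|-u)_+^2$ is convex in $v$ and concave in $u$, and $A=H_v\zeta+H_u\xi$. By Lemma 2,
$$\langle\Delta x,\Delta A\rangle=\Delta v\,\Delta H_v-\Delta u\,\Delta H_u\ge0.$$
The two coefficients in (12) are 1-Lipschitz and 2-Lipschitz, respectively.

Put $u_\pm=u(x_\pm)\ge0$, so that $u_++u_-\le2t$. Then $Ax_0=0$ and $Ax_\pm=\pm u_\pm\zeta+(r-u_\pm)\xi$. Choose $e\in B_2$ with $\langle e,\xi\rangle=1$, and let $z=x_0+4te$. Adding the two inequalities $\langle z-x_\pm,\tilde Az-Ax_\pm\rangle\ge0$ gives
$$\begin{aligned}8t\langle e,\tilde Az\rangle&\ge4t\langle e,Ax_++Ax_-\rangle-\langle k,Ax_+-Ax_-\rangle\\&\ge4t(2r-6t)-(2tr+2t^2)\ \ge\ 4tr.\end{aligned}$$
Hence $\|\tilde Az\|\ge r/4$. ∎

**Lemma 10.** Let $C$ be uniformly convex. There are $\theta\in(0,1)$ and a convex function $f$ on $C$ with 1-Lipschitz gradient that have the following property for every $0<\alpha\le1$. If $\nabla f|_{\theta C}$ has a monotone extension to $E$ that is $\alpha$-Hölder on $B_{4R}$, then $E$ has type $1+\alpha$.

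**Proof.** Let $\{x_i\}$ be a maximal $\frac12$-separated subset of $\partial C$. Choose unit support functionals $\xi_i$ at $x_i$. Put $\sigma_i=\langle x_i,\xi_i\rangle\in[1,R]$ and $u_i=u_{\xi_i}$. Fix $\epsilon\in(0,\frac12)$ with $r_C(\epsilon)\le\frac1{16}$.

By (2), the cap $\{x\in C:u_i(x)\le\epsilon\}$ lies within $\frac18$ of $x_i$. Distinct caps are therefore at least $\frac14$ apart. Define
$$f=\tfrac12\sum_i(\epsilon-u_i)_+^2,\qquad\nabla f=\sum_i(\epsilon-u_i)_+\,\xi_i.$$
Locally, at most one term is nonzero. Thus $f$ is convex and $\nabla f$ is 1-Lipschitz on $C$. Let $\theta=1-\epsilon/(2R)$. Then $\nabla f=0$ on $B_{1/2}\subset\theta C$, and $\nabla f(\theta x_i)=a_i\xi_i$ with $a_i\ge\epsilon/2$.

Let $\tilde A$ be an extension as in the statement. Monotonicity against the points of $B_{1/2}$ gives
$$\langle z,\tilde Az\rangle\ge\tfrac12\|\tilde Az\|\quad\forall z\in E.$$
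If $\|z\|=4R$, write $z=\tau x$ with $x\in\partial C$ and $\tau\ge4$, and choose $i$ with $\|x-x_i\|<\frac12$. Then $\langle x,\xi_i\rangle\ge\sigma_i/2$, so $\langle z-\theta x_i,\xi_i\rangle\ge1$. Monotonicity against $\theta x_i$ gives $5R\|\tilde Az\|\ge\epsilon/2$. Therefore $\langle z,\tilde Az\rangle\ge\epsilon/(20R)$ on this sphere.

Let $F$ be the composition of $\tilde A$ with the radial retraction onto $B_{4R}$. It is $\alpha$-Hölder on $E$, say with constant $M$. With $c=\epsilon/(80R^2)$, it satisfies $\langle z,Fz\rangle\ge c(\|z\|-4R)$ for all $z$.

Let $S=\sum\varepsilon_nv_n$ be a finite random sum. Averaging the $n$-th term below over $\varepsilon_n$ first, we get
$$c(\mathbb E\|S\|-4R)\le\sum_n\mathbb E\,\varepsilon_n\langle v_n,FS\rangle\le M\sum_n\|v_n\|^{1+\alpha}.$$
Normalizing the last sum to be 1 proves that $E$ has type $1+\alpha$. ∎

**Theorem 1.** Let $C$ be a convex body in $E$ and let $\omega$ be a modulus.

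1. If $C$ has the $\omega$-extension property, then $r_C\le K\omega$.
2. The converse holds if $E$ has an equivalent $s$-uniformly smooth norm and $\omega(t)/t^{s-1}$ is nonincreasing.

**Proof.** (1) Let $x_0\pm k\in C$ and $\operatorname{dep}x_0\le t\le1$. Choose $\xi$ with $u_\xi(x_0)\le2t$. Either $\|k\|\le32t$, or Lemma 9 applies with $2t$ and gives $\|k\|/4\le3K_{R+16}\,\omega(16t)$. By (1), $r_C(t)\le K\omega(t)$ for $t\le1$. For larger $t$, use $r_C\le R$.

(2) Pass to the smooth norm and subtract $A0$ from $A$. Conditions A and B now hold. Apply Lemmas 7 and 8, and add $A0$ back. ∎

**Theorem 2.** Suppose that $E$ has an equivalent $3/2$-uniformly smooth norm. For every convex body $C$ and every modulus $\omega$, the $\omega$-extension property holds if and only if $r_C\le K\omega$. If $C$ is uniformly convex, there is a modulus comparable to $r_C$, and it is the best possible one.

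**Proof.** Necessity is Theorem 1(1). If $r_C\le K\omega$, then $C$ is uniformly convex. For any uniformly convex $C$, put
$$\omega_C(h)=\sup_{t>0}r_C(t)\min\{1,\sqrt{h/t}\}.$$
By Lemma 5, $r_C\le\omega_C\le Kr_C$. Moreover, $\omega_C$ is nondecreasing and $\omega_C(h)/\sqrt h$ is nonincreasing, so $\omega_C$ is a modulus. Apply Theorem 1(2) to $\omega_C$ with $s=3/2$. ∎

**Theorem 3.** Let $E$ be a UMD space, $C\subset E$ a convex body and $0<\alpha\le1$. The following are equivalent:

1. $C$ has the $t^\alpha$-extension property.
2. $C$ is uniformly convex of power $1/\alpha$ and $E$ has type $1+\alpha$.

The implication (1)⇒(2) holds in every Banach space.

**Proof.** Assume (1). Theorem 1(1) gives $r_C(t)\le Kt^\alpha$. Thus $C$ is uniformly convex, and Lemma 10 gives type $1+\alpha$.

Assume (2). By Lemma 1(1), $E$ has an equivalent $(1+\alpha)$-uniformly smooth norm, and Theorem 1(2) applies. ∎

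**Corollary 1.** Let $E$ be an infinite-dimensional $L^p$ space, where $1<p<\infty$.

1. A convex body has the $t^\alpha$-extension property if and only if it is uniformly convex of power $1/\alpha$ and $\alpha\le p-1$, where $0<\alpha\le1$.
2. The unit ball has this property if and only if $\alpha\le\min\{p-1,1/2,1/p\}$.
3. The equivalence in Theorem 2 holds for all bodies and moduli if and only if $p\ge3/2$.

**Proof.** Parts (1) and (2) follow from Theorem 3 and Lemma 1(2). If $p\ge3/2$, then Theorem 2 applies. If $p<3/2$, the unit ball satisfies $r_{B_1}(t)\le K\sqrt t$, but by (2) it lacks the $\sqrt t$-extension property. ∎

**Remark 2.** Lemma 5 implies $r_C(t)\ge c\sqrt t$ for small $t$. Hence no convex body has the $t^\alpha$-extension property with $\alpha>1/2$.

## 4. Application

### Operators Given Near the Feasible Set and Convex Minimization

An operator is often monotone on a set slightly larger than $C$. In this case the shape of $C$ no longer matters, and only the obstruction coming from the space remains.

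**Theorem 4.** Let $C$ be a convex body, let $\eta>0$, and let $A$ be monotone and Lipschitz on $U=C+B_\eta$. If $E$ has an equivalent $s$-uniformly smooth norm, then $A|_C$ has a monotone extension that is $(s-1)$-Hölder on bounded sets. If $s=2$, the extension satisfies (G).

For a UMD space $E$ and $0<\alpha\le1$, monotone extensions that are $\alpha$-Hölder on bounded sets exist for all such $C,\eta,A$ if and only if $E$ has type $1+\alpha$.

**Proof.** Use the smooth norm, decreasing $\eta$ if necessary. Put $\lambda=(1+d^2/\eta^2)^{1/2}$. This function is convex, Lipschitz and differentiable. Since $0\in C$ and $\lambda\ge\max\{1,d/\eta\}$, we have $\pi z\in U$.

Let $M=\sup_U\beta\ge0$ and $m=M\lambda-b\ge0$. Define
$$\tilde Az=Tz+m(z)\nabla\lambda(z)=\lambda(z)A\pi z+\eta^{-2}\big(M-\beta(\pi z)\big)Qz,$$
where $Q=d\nabla d$ off $C$ and $Q=0$ on $C$. Then $\tilde A=A$ on $C$. By (4) and (5),
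$$\langle\Delta z,\Delta\tilde A\rangle\ge M(\Delta\lambda)^2\ge0.$$

The first estimate in (8) uses only (3). With $h=\|\Delta z\|$ and $t=\max\{d(z_1),d(z_2)\}$, it gives $\|\Delta Q\|\le4h+Kt^{2-s}h^{s-1}$. Also, $\|Qz_2\|\le\eta\lambda(z_2)$, so (4) bounds $|\Delta(\beta\circ\pi)|\,\|Qz_2\|$ by a constant multiple of $h$. Since $T$ is Lipschitz, both regularity claims follow.

For the last statement, sufficiency follows from Lemma 1(1). For necessity, apply Lemma 10 to the unit ball $B_1$ of an equivalent uniformly convex norm, and take $C=B_\theta$ and $\eta=1-\theta$. ∎

The next result concerns the spaces used in [3]. Its last condition corresponds to the application in [3] to constrained convex minimization, where the gradient must be Lipschitz on $E$.

**Corollary 2.** For a 2-uniformly convex space $E$, the following are equivalent:

1. $E$ is isomorphic to a Hilbert space.
2. For every convex body $C$ and every $\eta>0$, each monotone Lipschitz operator on $C+B_\eta$ agrees on $C$ with an operator satisfying (G).

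If these conditions fail, there are $\theta\in(0,1)$ and a convex function $f$ with Lipschitz gradient on $B_1$ such that no convex function with Lipschitz gradient on $E$ agrees with $f$ on $B_\theta$.

**Proof.** Theorem 4 gives (1)⇒(2). If (1) fails, then $E$ does not have type 2, by Lemma 1(3). Apply Lemma 10 to $B_1$. The operator $\nabla f|_{B_\theta}$ has no extension satisfying (G), which proves the remaining claims. ∎

## 5. Examples

The following examples are exact computations. Together with Lemma 10, the first shows that for each $p$ a single operator on the unit ball of $\ell_p$ rules out every exponent above the one in Corollary 1(2).

**Example 1.** Let $C$ be the unit ball of $\ell_p$.

For $p\ge2$, take $\xi=e_1^*$, $\zeta=e_2^*$ and $x_\pm=((1-r^p)^{1/p},\pm r,0,\dots)$. Then $u(x_0)\le r^p$, and the operator (12) does not depend on $r$. Letting $r\to0$ in Lemma 9 shows that it has no monotone extension of Hölder order greater than $1/p$ near $e_1$.

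For $1<p\le2$, take
$$\xi=2^{1/p-1}(e_1^*+e_2^*),\qquad\zeta=2^{1/p-1}(e_1^*-e_2^*),\qquad x_\pm=2^{-1/p}(a\pm r,a\mp r,0,\dots),$$
where $a>r$ solves $(a+r)^p+(a-r)^p=2$. Now $u(x_0)=1-a=O(r^2)$, and (12) again does not depend on $r$. This rules out every order greater than $1/2$.

**Table 1.** Best Hölder exponents in infinite-dimensional $L^p$.

| Range of $p$ | Operator given on the unit ball | Limiting factor | Operator given on a neighbourhood of the ball |
|---|---|---|---|
| $1<p<3/2$ | $p-1$ | type of the space | $p-1$ |
| $3/2\le p\le2$ | $1/2$ | chords of the ball | $p-1$ |
| $2<p<\infty$ | $1/p$ | chords of the ball | $1$ |

**Example 2.** Let $C=[-1,1]^2$, the feasible set of Example 1 in [3]. Put $A(x,y)=(2x(1-y),x^2)$. This is the saddle operator of $x^2(1-y)$, so it is monotone and Lipschitz on $C$. We have $A(\pm1,1)=(0,1)$.

Monotonicity against these two points forces the second coordinate of $\tilde A(0,1+h)$ to be at least 1 for every $h>0$. Since $A(0,1)=0$, this polynomial operator has no continuous monotone extension.

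## 6. Conclusions

We determined the Hölder regularity with which monotone Lipschitz operators extend from a convex body in a UMD space. It is governed by the uniform convexity of the body and the Rademacher type of the space. In spaces with an equivalent $3/2$-uniformly smooth norm, we also determined the best modulus of continuity for every uniformly convex body.

The results have three limits. The extension property requires constants that are independent of the operator. Outside the UMD class, we proved that type $1+\alpha$ is necessary and that an equivalent $(1+\alpha)$-uniformly smooth norm is sufficient for bodies of power $1/\alpha$, but we did not close this gap. Finally, Algorithm 1 proves existence and is no cheaper than projecting onto $C$.
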